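# THE PRICE OF THE LOGARITHM: ARITHMETIC COST AND REGRET OF COUNTS-BASED POLICIES ON BERNOULLI ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counts-based policy on $K$ Bernoulli arms decides from the numbers of successes and failures seen so far. We consider such policies with no other memory and no horizon input. Their *cost* is the number of exact arithmetic operations, comparisons and biased coin tosses that one decision takes up to round $T$. For fixed $K$ we find the order of cost at which the Lai–Robbins bound becomes attainable, and the sharp bound that replaces it at lower cost. (i) A deterministic policy of cost $O(\log\log T)$ attains the Lai–Robbins bound. A consistent policy of cost at most $c_K\log\log T$, or one given by a fixed semialgebraic formula with rational coefficients, misses it at almost every instance. (ii) These *cheap* consistent policies obey, at almost every instance, a strictly larger explicit bound; on two arms $\Delta/\mathrm{kl}$ becomes $\Delta/(1-e^{-\mathrm{kl}})$. Near any instance with a unique best arm, a policy of bounded cost comes arbitrarily close to the new bound while keeping logarithmic regret everywhere. (iii) On two arms no single cheap consistent policy attains the new bound everywhere. Each loses a factor approaching at least $4$ against Lai–Robbins along instances with vanishing gap, and an explicit randomised greedy rule loses no more. (iv) A deterministic cheap policy cannot have polylogarithmic regret on all instances. The lower bounds come from showing that a cheap policy times its exploration by a Poisson clock in logarithmic time. The factor $4$ is the constant in Hardy's inequality.

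## 1. Introduction

**The objects.** There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$, largest mean $\mu^*$ and gaps $\Delta_i=\mu^*-\mu_i$. Write $R_T(\mu)$ for the expected regret after $T$ rounds. A policy is *consistent* if $R_T(\mu)=o(T^a)$ for every $\mu$ and every $a>0$. Lai and Robbins [16] proved that a consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R_T(\mu)}{\log T}\ \ge\ \mathrm{LR}(\mu):=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Our starting point is a distinction made in [15]. That paper certifies exact worst cases for counts-based policies whose decisions compare rational numbers, among them the regularised greedy rule of Zhou, Li and Wang [21]. It treats UCB1 and KL-UCB only in floating point, because their indices contain logarithms. This raises the question of what a policy loses by doing without the logarithm.

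Rationality alone loses nothing: Thompson sampling has rational decision probabilities and attains the Lai–Robbins bound [14]. But the formula for those probabilities grows with the counts, whereas regularised greedy takes a fixed number of operations. We therefore ask how much arithmetic a decision needs, and what regret is possible with less.

**What is in print.** The Lai–Robbins bound is also attained by KL-UCB [6] and DMED [12]. Liu, Wang, Buccapatnam and Shroff [17] study the trade-off between computation and regret. They give near-optimal algorithms of small cost, with the logarithm available as an operation; these are upper bounds.

Lower bounds are known for particular designs. They cover explore-then-commit on two Gaussian arms [9], Boltzmann exploration with monotone learning rates [7], and, recently, a class of algorithms with local indices [10]. Among rational rules, the decaying $\varepsilon$-greedy rule of [2] has logarithmic regret when it is given a lower bound on the gap. Fan and Glynn [8] derive the Lai–Robbins bound from the tail of the regret distribution, a viewpoint close to that of Section 4. We know of no earlier lower bound on the number of operations per decision that asymptotic optimality requires.

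**Results.** Call a counts-based policy *cheap* if its cost is eventually at most $c_K\log\log T$, or if it is given by one semialgebraic formula over $\mathbb Q$ (Definition 2.1). Put
$$\varphi(C)=C\log\frac{C}{C-1}\quad(C>1),\qquad \varphi(C)=\infty\quad(0\le C\le1).$$
For an instance with a unique best arm define
$$A(\mu)=\min\Big\{\sum_i\Delta_in_i\ :\ n\ge0,\ \ n_i\,\mathrm{kl}(\mu_i,\mu^*)\ge\varphi\Big(\sum_jn_j\Big)\text{ for all }i\Big\},\tag{1}$$
where $i$ and $j$ run over the suboptimal arms. Since $\varphi>1$, we have $A(\mu)>\mathrm{LR}(\mu)$. For two arms with means $p>q$,
$$A(p,q)=\frac{p-q}{1-e^{-\mathrm{kl}(q,p)}}.\tag{2}$$

(i) *The threshold is $\log\log T$.* A cheap consistent policy has $\liminf R_T(\mu)/\log T\ge A(\mu)$ at almost every instance (Theorem 4.1). A deterministic policy of cost $O(\log\log T)$ attains $\mathrm{LR}(\mu)$ at every instance (Theorem 7.1).

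(ii) *The constant $A$ is sharp.* Near any instance with a unique best arm, a policy of bounded cost attains $A+\varepsilon$, and it has logarithmic regret at all instances (Theorem 6.3).

(iii) *On two arms, small gaps cost a factor $4$.* For every cheap consistent policy and almost every $p$,
$$\limsup_{q\uparrow p}\ \limsup_{T\to\infty}\frac{R_T(p,q)}{\mathrm{LR}(p,q)\log T}\ge4$$
(Theorem 5.1). A rule of bounded cost with no tuning parameter makes this quantity at most $4$ for every $p$ (Theorem 6.2).

(iv) *Randomisation is necessary below the threshold.* Consider policies that are deterministic apart from uniform tie-breaking. A cheap one cannot have polylogarithmic regret on all instances, and one given by a fixed semialgebraic formula over $\mathbb Q$ cannot be consistent (Theorem 4.2).

The lower bounds have a definite scope. The policy sees only the counts, so horizon-dependent policies, including the Bayes-optimal policy of [15], are not covered. Nor are policies with an extra register, which could accumulate $\sum1/t$, or with primitives such as rounding or sampling from a continuous law. The number $K$ is fixed, and a null set of values of $\mu^*$ is excluded. No proof relies on computation, and none has been machine-checked.

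**Method.** Suppose the inferior arms have been played only $O(\log t)$ times by round $t$. Effective quantifier elimination shows that a short program cannot then tell $t$ from infinity. In the time variable $\log t$, its waits between explorations are therefore nearly exponential, with means depending on the data from the inferior arms.

Such a clock can run slow by chance. Our change of measure slows the clock as well as altering an arm, and this produces $\varphi$. Letting the altered arm drift over time gives the factor $4$, through the usual near-extremisers of Hardy's inequality [11]. The matching upper bound uses a Hellinger martingale of Vovk [20], in the form given by Hutter and Muchnik [13].

## 2. Preliminaries

### 2.1. Counts-based policies

A *state* lists the successes $S_i$ and failures $F_i$ of every arm. Put $N_i=S_i+F_i$; the *level* of the state is $t=\sum_iN_i$. A *policy* $\pi$ assigns to each state a probability vector on the arms. Its regret is $R_T(\mu)=\sum_i\Delta_i\,\mathbb E N_i(T)$.

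Each arm has an independent *stack* of rewards, which its successive plays read in order. The *score* of arm $i$ is $m_i=(S_i+1)/(N_i+2)$, and $m_{i,n}$ denotes its value after $n$ plays. For $a<\mu_i$,
$$\mathbb P(m_{i,n}\le a)\le\frac{e^{-(n+2)\,\mathrm{kl}(a,\mu_i)}}{\mu_i(1-\mu_i)},\tag{3}$$
and likewise for the upper tail. To see this, apply Chernoff's bound to $n+2$ rewards and restrict to the event that the last two are a success and a failure. In particular, the last $n$ for which $m_{i,n}$ lies outside a given neighbourhood of $\mu_i$ has an exponential tail.

### 2.2. Arithmetic cost

We use randomised algebraic computation trees (compare Ben-Or [4]). A *program* starts from the counts and the constants $0,1$. Each step does one of three things:

- it applies $+,-,\times$ or $\div$ exactly to two available values;
- it branches on whether a value is positive;
- it branches on a coin whose bias is an available value.

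Each leaf names an arm. The *cost* of $\pi$ at $T$ is the least depth of a program that realises $\pi$ on all states of level at most $T$. The programs for different $T$ need not be related.

**Definition 2.1.** A policy is *algebraic* if it is the restriction of a semialgebraic map $\mathbb R^{2K}\to\mathbb R^K$ defined over $\mathbb Q$. It is *cheap* if it is algebraic, or if its cost is at most $c_K\log\log T$ for all large $T$. The constant $c_K>0$ depends only on $K$ and is fixed after Lemma 3.2.

Any fixed formula built from the counts, rational constants, arithmetic, comparisons and radicals gives an algebraic policy.

### 2.3. The constant $A$

Call $n$ *feasible* if it satisfies the constraints in (1). The function $\varphi:[0,\infty)\to(1,\infty]$ is continuous and nonincreasing. Feasibility is therefore a closed condition on $(\mu,n)$, so the minimum in (1) is attained and $A$ is lower semicontinuous. For two arms the constraint reads $n/(n-1)\le e^{\mathrm{kl}(q,p)}$ with $n>1$, which gives (2). Differentiation in $L$ shows that
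$$\varphi(C)=\sup_{L>1}\big\{L-C(L-1-\log L)\big\}.\tag{4}$$
Here $L-1-\log L$ is the relative entropy of the exponential law of mean $L$ with respect to that of mean $1$.

### 2.4. Change of measure

**Lemma 2.2.** *Let $Q_z$ and $P_z$ be product laws that differ in $O(z)$ coordinates, and suppose the log-likelihood ratios of these coordinates have uniformly bounded variances under $Q_z$. If $Q_z(\mathcal E_z)$ stays bounded away from $0$ as $z\to\infty$, then*
$$P_z(\mathcal E_z)\ge\exp\big(-\mathrm{KL}(Q_z\|P_z)-o(z)\big).$$

*Proof.* By Chebyshev's inequality, $\log(dQ_z/dP_z)\le\mathrm{KL}(Q_z\|P_z)+z^{2/3}$ with $Q_z$-probability tending to $1$. Intersect this event with $\mathcal E_z$. □

## 3. A cheap policy explores by a Poisson clock

### 3.1. Stabilisation

A set has *size* at most $D$, where $D\ge2$, if it is a Boolean combination of sign conditions on at most $D$ integer polynomials, each of degree at most $D$ and with coefficients at most $2^D$ in absolute value. The size of a map is that of its graph. We use three standard facts. The number of variables is fixed in each.

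- **(QE)** A set defined by a fixed first-order formula from sets of size at most $D$ has size $D^{O(1)}$ [3, Theorem 14.16].
- **(SP)** A family of $D$ polynomials of degree at most $D$ realises $D^{O(1)}$ sign patterns [3, Chapter 7].
- **(Dim)** A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. A semialgebraic function of two variables is continuous outside a semialgebraic set of dimension at most $1$ [5, Chapter 2].

**Lemma 3.1.** *If $\pi$ has cost $k$ at $T$, then on the states of level at most $T$ it agrees with a map of size $2^{O(k+1)}$.*

*Proof.* The tree has at most $2^{k+1}$ nodes. By induction, each computed value is a quotient of integer polynomials of degree at most $2^k$ whose coefficients have absolute sum at most $2^{2^k}$. Read a quotient as $0$ where its denominator vanishes.

By (SP), these polynomials realise $2^{O(k+1)}$ sign patterns. A pattern decides all the tests. On it, the probability of each arm is a sum of at most $2^k$ products of coin biases and their complements. Over a common denominator, this sum has degree and coefficient bit length $2^{O(k+1)}$. □

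Single out arm 1, and call a play of any other arm an *exploration*. We describe a state by its level $t$ together with
$$x=(S_i,F_i)_{i\ge2},\qquad y=S_1/N_1,$$
and put $|x|=\sum_{i\ge2}N_i$. Let $h=1-\pi_1$ be the probability of exploring. Define
$$u=\min\{3,\ 1/(th)\},\qquad g_i=\pi_i/h\quad(i\ge2),\qquad\Phi=(u,g_2,\dots,g_K),$$
with $u=3$ and $g$ uniform when $h=0$. We measure $\Phi$ in the supremum norm.

For a map on $\mathbb R^{2K}$, first replace its value by the uniform vector wherever it is not a probability vector. The substitution $S_1=y(t-|x|)$, $F_1=(1-y)(t-|x|)$ then defines a bounded function $\Phi(x,t,y)$ of real variables, with $t>0$.

**Lemma 3.2.** *There is $\kappa=\kappa(K)$ with the following property. Take a map of size at most $D$ and an integer $B\ge2$, and put $r=B^{-D^\kappa}$. Then for all $p\in(0,1)$ outside a set of measure at most $1/B$, and all $x\in\mathbb N^{2K-2}$ with $|x|\le B$, the oscillation of $\Phi(x,\cdot,\cdot)$ on $\{t>1/r,\ |y-p|<r\}$ is at most $B^{-3}$.*

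*Proof.* For any $r\in(0,1]$, let $Z(x,r)$ be the set of $p\in(0,1)$ for which this oscillation exceeds $B^{-3}$. It decreases as $r$ decreases.

We first show that its measure tends to $0$ as $r\downarrow0$. Regard $\Phi(x,\cdot,\cdot)$ as a function of $(1/t,y)$ on an open half-plane. By (Dim), the frontier of its graph has dimension at most $1$. So for all but finitely many $p$, there are only finitely many cluster values at $(0,p)$. Again by (Dim), discontinuities accumulate at only finitely many points $(0,p)$. At any other point, small half-discs have connected bounded images, so the cluster set is connected. Hence $\Phi$ has a limit at all but finitely many points $(0,p)$, and $\bigcap_rZ(x,r)$ is finite.

Now treat $x,B,r,p$ as real variables. By (QE), each $Z(x,r)$ is a union of at most $J=D^{O(1)}$ points and intervals. By (QE) again, the set
$$\{(x,B,n,r):\ 0<r\le1,\ Z(x,r)\text{ contains no interval of length }1/n\}$$
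has size $D^{O(1)}$. Fix integers $x$ and $B$ as in the statement, and take $n=JB(B+1)^{2K-2}$. By the previous paragraph, the fibre in $r$ is an interval with endpoints $0$ and $r^*>0$.

One of the defining polynomials, specialised at $(x,B,n)$, is nonzero and vanishes at $r^*$; otherwise all the signs would be constant near $r^*$. Its coefficients are integers bounded by some $H\le B^{D^{O(1)}}$. Cauchy's root bound gives $r^*\ge1/(1+H)$, and this exceeds $B^{-D^\kappa}$ for a suitable $\kappa$.

Thus $Z(x,B^{-D^\kappa})$ has measure at most $J/n$. Sum over the at most $(B+1)^{2K-2}$ values of $x$. □

Choose $c_K>0$ so small that, by Lemma 3.1, cost at most $c_K\log\log T$ gives a size $D$ with $D^\kappa\le(\log T)^{1/3}$ for large $T$.

**Proposition 3.3.** *Let $\pi$ be cheap and put $\beta(t)=\exp\sqrt{\log t}$. For almost every $p$ there are a level $t_1$, numbers $w(x)\in[0,3]$ and probability vectors $\bar g(x)$ such that*
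$$\big|\Phi-(w(x),\bar g(x))\big|\le\beta(t)^{-2}\tag{5}$$
*in every state with $t\ge t_1$, $|x|\le\beta(t)$ and $|y-p|\le t^{-1/3}$. If $\pi$ is algebraic, the same holds with $\beta(t)=t^\gamma$ for some $\gamma\in(0,1/3)$.*

*Proof.* Put $T_j=2^{2^j}$ and $B_j=\lceil\beta(T_{j+1})\rceil$. Apply Lemma 3.2, with $B=B_j$, to a map that realises $\pi$ up to level $T_{j+1}$. For large $j$ the resulting radius exceeds $T_j^{-1/3}$. Indeed $D^\kappa\log B_j=O((\log T_j)^{5/6})$ for the first choice of $\beta$; for the second, $D$ is fixed and we take $\gamma<1/(6D^\kappa)$. Since $\sum1/B_j<\infty$, almost every $p$ lies in only finitely many exceptional sets.

Fix such a $p$, a large $j$, and $x$ with $|x|\le B_j$. For each $l\ge j$, consider the states with this $x$, with $T_l\le t\le T_{l+1}$ and with $|y-p|\le t^{-1/3}$. On this family $\Phi$ oscillates by at most $B_l^{-3}$, and consecutive families share a state. Hence $\Phi$ converges along these families. On the $j$-th family it is within $\sum_{l\ge j}B_l^{-3}\le B_j^{-2}$ of its limit, which gives (5). □

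Call such a $p$ *regular*. For the rest of this section, arm 1 has a regular mean $p$. Let $\mathcal T(t_0)$ be the event that, for every $n\ge t_0/2$, the first $n$ entries of stack 1 have average within $(2n)^{-1/3}$ of $p$. By Hoeffding's inequality, $\mathbb P(\mathcal T(t_0))\to1$. On this event, for large $t_0$, (5) holds in every visited state with $t\ge t_0$ and $|x|\le\beta(t)$.

**Lemma 3.4.** *Suppose that $\pi$ is also consistent and $t_0$ is large. Almost surely on $\mathcal T(t_0)$, every visited state with $t\ge t_0$ and $|x|\le\beta(t)$ has $w(x)\le1$.*

*Proof.* Otherwise some finite history ends in such a state with $w(x)>1$, and has positive probability jointly with $\mathcal T(t_0)$. This probability remains positive when $\mu_2$ is raised above $p$.

Condition on that history and on stack 1. As long as only arm 1 is played, (5) bounds the probability of exploring at level $s$ by $1/\big(s(w(x)-\beta(s)^{-2})\big)$. So there is no exploration before level $T$ with probability at least $T^{-1/w(x)-o(1)}$. The regret on the altered instance is then at least $T^{1-1/w(x)-o(1)}$, contradicting consistency. □

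### 3.2. The clock

Run the policy to level $t_0$, and let $k_0$ be the value of $|x|$ there. Generate the later decisions from independent *clocks* $E_k$, exponential of mean $1$, and *marks* $U_k$, uniform on $[0,1]$, as follows.

Put $\tau_{k_0}=t_0$. Given $\tau_k$, let $h_s$ be the value of $h$ at level $s$ if only arm 1 is played from level $\tau_k$ on. Let $\tau_{k+1}$ be the least $t>\tau_k$, possibly infinite, such that
$$\sum_{s=\tau_k}^{t-1}-\log(1-h_s)\ge E_k.$$
Play arm 1 until the decision at level $\tau_{k+1}-1$, which is an exploration. For that decision, divide $[0,1]$ into consecutive intervals of lengths $g_2,\dots,g_K$ and play the arm whose interval contains $U_k$. This construction has the law of the policy.

The *ideal chain* $(X_k)_{k\ge k_0}$ starts from the value of $x$ at level $t_0$. It uses the same marks and stacks, but chooses its arms by $\bar g(X_k)$. It does not depend on the clocks.

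**Lemma 3.5.** *Let $t_0\to\infty$, let $\bar k\le\beta(t_0)$, and put $\varepsilon=\beta(t_0)^{-2}$. Whatever the laws of stacks $2,\dots,K$, there is an event $\mathcal G\subset\mathcal T(t_0)$, not involving the clocks, with $\mathbb P(\mathcal G)\to1$ and the following property. On $\mathcal G$, for all values of the clocks and all $k_0\le k\le\bar k$ with $\tau_k<\infty$, we have $x=X_k$ at the levels $\tau_k\le t<\tau_{k+1}$, and*
$$\log(\tau_{k+1}/\tau_k)\ge w(X_k)E_k-\varepsilon(2E_k+1),\tag{6}$$
$$\log(\tau_{k+1}/\tau_k)\le w(X_k)E_k+\varepsilon(2E_k+1)\qquad\text{if }w(X_k)\le1.\tag{7}$$

*Proof.* Let $\mathcal G$ be the part of $\mathcal T(t_0)$ on which each $U_k$, for $k_0\le k\le\bar k$, is farther than $K\varepsilon$ from the division points of $\bar g(X_k)$. This removes probability $O((\bar k+1)\varepsilon)=o(1)$. By (5) and induction on $k$, the true chain and the ideal chain choose the same arms on $\mathcal G$.

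Write $w=w(X_k)$, and note that $\varepsilon t_0\ge1$ for large $t_0$. Inequality (6) is trivial if $w\le2\varepsilon$. Otherwise (5) gives
$$-\log(1-h_s)\le\frac{h_s}{1-h_s}\le\frac1{s(w-\varepsilon)-1}\le\frac1{s(w-2\varepsilon)}.$$
Summing over $\tau_k\le s<\tau_{k+1}$ gives $(w-2\varepsilon)E_k\le\log(\tau_{k+1}/\tau_k)+1/t_0$, and (6) follows.

If $w\le1$, then $u<3$, so $h_s\ge1/(s(w+\varepsilon))$. The minimality of $\tau_{k+1}$ gives $\log((\tau_{k+1}-1)/\tau_k)\le(w+\varepsilon)E_k$, and (7) follows. □

If $\sum_{k\le\bar k}E_k=O(\bar k)$, the error terms in (6) and (7) sum to $o(1)$.

## 4. Cheap policies miss the Lai–Robbins bound

**Theorem 4.1.** *Let $\pi$ be cheap and consistent. There is a null set $Z\subset(0,1)$ such that, at every instance with a unique best arm and $\mu^*\notin Z$,*
$$\liminf_{T\to\infty}\frac{R_T(\mu)}{\log T}\ge A(\mu)>\mathrm{LR}(\mu).$$

*Proof.* Let $Z$ be the union, over the $K$ choices of a distinguished arm, of the sets of irregular values. Relabel so that arm 1 is best, with mean $p$. We claim that for every infeasible $n$ with positive entries, the event
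$$\mathcal E_T=\{N_j(T)\le n_j\log T\text{ for all }j\ge2\}$$
has probability tending to $0$.

The claim implies the theorem. For $A'<A(\mu)$, the compact set $\{n'\ge0:\sum\Delta_jn'_j\le A'\}$ consists of infeasible vectors. Infeasibility is an open condition, so this set is covered by finitely many boxes $\{n':n'_j<n_j\text{ for all }j\}$ with $n$ infeasible. Hence $\sum\Delta_jN_j(T)>A'\log T$ with probability tending to $1$.

To prove the claim, put $C=\sum n_j$. By infeasibility and (4), there are an arm $i\ge2$ and numbers $L>1$ and $p'\in(p,1)$ such that
$$\eta:=L-C(L-1-\log L)-n_i\,\mathrm{kl}(\mu_i,p')>0.$$
Suppose that $\mathbb P(\mathcal E_T)\ge2\delta>0$ along a sequence of horizons. Apply Lemma 3.5 with $t_0=\lceil\exp\sqrt{\log T}\rceil$ and $\bar k=\lfloor C\log T\rfloor$. For large $T$ in the sequence, the event
$$\mathcal E_T\cap\mathcal G\cap\Big\{\sum_{k\le\bar k}E_k\le2\bar k\Big\}$$
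has probability at least $\delta$. On it, let $k^*\le\bar k$ be the number of explorations by level $T$. Then $\tau_{k^*+1}>T$. Lemma 3.4 and (7) give, almost surely,
$$\sum_{k=k_0}^{k^*}w(X_k)E_k\ge\log(T/t_0)-o(1).$$

Now multiply $E_0,\dots,E_{\bar k}$ by $L$ and change nothing else. The ideal chain and $\mathcal G$ are unaffected. By (6), the new run has
$$\tau_{k^*+1}\ge t_0(T/t_0)^Le^{-o(1)}>T':=\lfloor(T/t_0)^L\rfloor=T^{L-o(1)}.$$
So at level $T'$ the new run has not passed $X_{k^*}$, and it belongs to the event
$$\mathcal E'=\{N_j(T')\le n_j\log T\text{ for all }j\ge2\}.$$
Thus $\mathcal E'$ has probability at least $\delta$ when the instance is $\mu$ and these clocks have mean $L$.

The event $\mathcal E'$ depends on stack $i$ only through its first $\lfloor n_i\log T\rfloor$ entries. Let $\mu'$ be $\mu$ with $\mu_i$ raised to $p'$. Apply Lemma 2.2 to those entries and to the $\bar k+1$ clocks. For the unmodified policy on $\mu'$ it gives
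$$\mathbb P_{\mu'}(\mathcal E')\ge T^{-C(L-1-\log L)-n_i\mathrm{kl}(\mu_i,p')-o(1)}.$$
On $\mathcal E'$, arm 1 is played at least $T'-\bar k$ times. Hence $R_{T'}(\mu')\ge T^{\eta-o(1)}$. Since $T'\le T^L$, this contradicts consistency. □

On two arms, $A/\mathrm{LR}=\mathrm{kl}/(1-e^{-\mathrm{kl}})$ is unbounded near the corner $(1,0)$. So no cheap consistent policy is within a constant factor of the Lai–Robbins bound on all instances.

**Theorem 4.2.** *Suppose the nonzero probabilities used by $\pi$ are bounded below by a positive constant.*

*(a) If $\pi$ is cheap and consistent, then $R_T(\mu)\ge\exp\big((1-o(1))\sqrt{\log T}\big)$ at almost every instance.*

*(b) If $\pi$ is algebraic, then it is not consistent.*

*Proof.* Assume that $\pi$ is consistent. Let arm 1 be the unique best arm, with a regular mean, and put $t_0=\lceil T/2\rceil$. Suppose that $\mathcal T(t_0)$ holds and that there are at most $\beta(t_0)$ explorations by level $T$. By Lemma 3.4 and (5), $u<3$ at every level from $t_0$ to $T$. Thus $h$ is nonzero, and hence bounded below, at all these levels.

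The probability that $\lfloor T/2\rfloor$ such decisions produce only $\beta(t_0)=o(T)$ explorations tends to $0$. Therefore $R_T(\mu)=\Omega(\beta(T/2))$. This proves (a). With $\beta(t)=t^\gamma$ it contradicts consistency, which proves (b). □

## 5. On two arms, small gaps cost a factor four

**Theorem 5.1.** *Let $K=2$ and let $\pi$ be cheap and consistent. For almost every $p$,*
$$\limsup_{q\uparrow p}\ \limsup_{T\to\infty}\frac{R_T(p,q)}{\mathrm{LR}(p,q)\log T}\ge4.$$

*Proof.* Fix a regular $p$. Suppose that $\rho<\infty$ satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E_{(p,p-\xi)}N_2(T)}{\log T}<\frac{\rho}{\mathrm{kl}(p-\xi,p)}\qquad\text{for all }0<\xi\le\xi_0.\tag{8}$$
We must show that $\rho\ge4$.

With two arms, $X_k$ counts the successes and failures among the first $k$ entries of stack 2, so it is defined for all $k\ge0$. Put $\bar w=\min(w,1)$. Let $f_k(\xi)$ be the expectation of $\bar w(X_k)$ when arm 2 has mean $p-\xi$.

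*Step 1: small regret forces long waits.* We show that, for $0<\xi\le\xi_0$,
$$\liminf_{M\to\infty}\frac1{\log M}\sum_{k=1}^M\frac{f_k(\xi)}k\ge\frac{\mathrm{kl}(p-\xi,p)}\rho.\tag{9}$$
Put
$$n=\frac{\rho}{\mathrm{kl}(p-\xi,p)},\qquad W_k=\sum_{j=0}^k\bar w(X_j),\qquad \nu(s)=\min\{k:W_k\ge s\},$$
where $\nu(s)$ may be infinite. By (8) there is $\eta>0$ such that $N=N_2(\lceil e^{(1+\eta)s}\rceil)$ satisfies $\mathbb E(N+1)\le ns$ for large $s$.

Use Lemma 3.5 with $t_0=\lceil e^{\sqrt s}\rceil$ and $\bar k=\lfloor s^{3/2}\rfloor$. With probability tending to $1$, we have $N\le\bar k$ and
$$(1+\eta)s-o(s)\le\sum_{k=0}^N\bar w(X_k)E_k\le W_N+o(s).$$
The first inequality follows from (7) and Lemma 3.4. The second follows from Kolmogorov's maximal inequality, applied conditionally on the stack.

So $\nu(s)\le N$ with probability tending to $1$. By Cauchy–Schwarz,
$$\mathbb E\frac1{\nu(s)+1}\ge\frac{\mathbb P(\nu(s)\le N)^2}{\mathbb E(N+1)}\ge\frac{1-o(1)}{ns}.$$
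Moreover,
$$\sum_{k=0}^M\frac{\bar w(X_k)}{k+1}=\int_0^{W_M}\frac{ds}{\nu(s)+1}\ge\int_0^M\frac{ds}{\nu(s)+1}-1.$$
Taking expectations gives (9).

*Step 2: consistency forbids long waits on a drifting stack.* Fix $V>1$ and $0<\delta\le\xi_0$. Put
$$b(v)=\min\{1,v^{-1/2}\},\qquad a(v)=\frac1v\int_0^vb,\qquad I=\int_0^V\mathrm{kl}(p-\delta b(v),p)\,dv.$$
For real $z\ge1$, let $Q_z$ be the law under which stack 2 has independent entries with means
$$q_j=p-\delta\int_{j-1}^jb(s/z)\,ds.$$
The average of $q_1,\dots,q_k$ is $p-\delta a(k/z)$. We claim that, as $z\to\infty$,
$$\sum_{z\le k\le Vz}\mathbb E_{Q_z}\bar w(X_k)\le(I+o(1))z.\tag{10}$$

Suppose not. Since $\bar w\le1$, there is then $\eta>0$ such that, along a sequence of $z$, the sum $\sum_{z\le k\le Vz}\bar w(X_k)$ exceeds $(I+3\eta)z$ with probability bounded away from $0$.

Use Lemma 3.5 with $t_0=\lceil e^{\sqrt z}\rceil$ and $\bar k=\lfloor Vz\rfloor$. The event $\{k_0\le z\}$ involves only the first $\lfloor z\rfloor$ entries of stack 2, and these have mean $p-\delta$. By (8) and Markov's inequality, its probability tends to $1$. By (6) and Chebyshev's inequality for the clocks, the event
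$$\{N_2(T')\le\bar k\},\qquad T'=\lfloor e^{(I+2\eta)z}\rfloor,$$
therefore has $Q_z$-probability bounded away from $0$.

Choose $p'\in(p,1)$ with $\int_0^V\mathrm{kl}(p-\delta b(v),p')\,dv\le I+\eta$. By convexity, $\sum_{j\le\bar k}\mathrm{kl}(q_j,p')\le(I+\eta)z$. Lemma 2.2, applied to the first $\bar k$ entries, now gives $R_{T'}(p,p')\ge e^{\eta z-o(z)}$. This contradicts consistency, and (10) follows.

*Step 3: the drifting stack has nearly binomial counts.* We use the Krawtchouk expansion, as in Roos [18]. Fix $k$, and put
$$\bar q=p-\delta a(k/z),\qquad\bar v=\bar q(1-\bar q),\qquad\zeta_j=q_j-\bar q\quad(j\le k).$$
Then $\sum\zeta_j=0$ and $|\zeta_j|\le\delta$.

Let $Y_1,\dots,Y_k$ be the entries of the stack and $Z_j=(Y_j-\bar q)/\sqrt{\bar v}$. Under the i.i.d. law of mean $\bar q$, the products of distinct $Z_j$ are orthonormal. With respect to that law, $Q_z$ has density $\prod_j(1+\zeta_jZ_j/\sqrt{\bar v})$. Averaging over permutations shows that the $\chi^2$-divergence between the two laws of $X_k$ is
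$$\chi^2=\sum_{r=2}^k\frac{e_r(\zeta)^2}{\binom kr\bar v^r},$$
where $e_r$ is the elementary symmetric polynomial.

For complex $\omega$, the condition $\sum\zeta_j=0$ gives $\prod_j|1+\zeta_j\omega|^2\le\exp(k\delta^2|\omega|^2)$. Cauchy's estimate on the circle $|\omega|^2=r/(k\delta^2)$ yields $e_r(\zeta)^2\le(ek\delta^2/r)^r$. Since $\binom kr\ge(k/r)^r$, for small $\delta$ we obtain
$$\chi^2\le\sum_{r\ge2}(e\delta^2/\bar v)^r=O(\delta^4),$$
uniformly in $k$ and $z$. Writing $f=f_k(\delta a(k/z))$ and using $\bar w^2\le\bar w$, we conclude that
$$\mathbb E_{Q_z}\bar w(X_k)\ge f-\sqrt{\chi^2f}\ge(1-\delta)f-O(\delta^3).\tag{11}$$

*Step 4: Hardy's constant.* Insert (11) in (10), multiply by $z^{-2}$ and integrate over $1\le z\le M$. The substitution $v=k/z$ gives, as $M\to\infty$,
$$(1-\delta)\int_1^V\sum_{V\le k\le M}\frac{f_k(\delta a(v))}k\,dv\le\big(I+O(V\delta^3)+o(1)\big)\log M.$$
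By Fatou's lemma and (9),
$$\frac{1-\delta}\rho\int_1^V\mathrm{kl}(p-\delta a(v),p)\,dv\le I+O(V\delta^3).$$
Divide by $\delta^2$ and let $\delta\to0$. Since $\mathrm{kl}(p-\xi,p)\sim\xi^2/(2p(1-p))$, we get
$$\int_1^Va(v)^2\,dv\le\rho\int_0^Vb(v)^2\,dv=\rho(1+\log V).$$
For $v\ge1$ we have $a(v)=(2\sqrt v-1)/v$, so the left side is $4\log V+O(1)$. Letting $V\to\infty$ gives $\rho\ge4$. □

Since $A(p,q)/\mathrm{LR}(p,q)\to1$ as $q\uparrow p$, no cheap consistent policy on two arms attains $A$ at every instance. By Theorem 6.3 below, the class therefore contains no policy that is asymptotically best at all instances.

## 6. Bounded cost matches both lower bounds

### 6.1. Two randomised greedy rules

The *leader* $\ell$ is the lowest-numbered arm of largest score. Put
$$d(a,b)=\frac{(a-b)^2}{2(a+b)(2-a-b)},\qquad H^2(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$
Both functions increase as either argument moves away from the other. The inequality $(\sqrt a+\sqrt b)^2\le2(a+b)$, applied to $(a,b)$ and to $(1-a,1-b)$, gives $d\le H^2\le1$.

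*Inverse-discrimination greedy* $\mathrm{IDG}(M)$, for rational $M\ge1$, plays each arm $i\ne\ell$ with probability
$$\min\Big\{\frac1{2K},\ \frac M{(t+1)\,d(m_i,m_\ell)}\Big\},$$
where $M/0=\infty$. Otherwise it plays the leader. Its scores are those of regularised greedy with parameters $(1,2)$. Exploration probabilities that decrease with an estimated gap appear in [1, 19].

A *box rule* has three further ingredients, all rational:

- an open box $\Omega=\prod_j(a_j,b_j)$ with $b_i<a_1$ for all $i\ge2$;
- weights $n_2,\dots,n_K>0$, with sum $C$;
- a number $\theta_1\in(1,C)$.

They must satisfy
$$n_i\,\mathrm{kl}(b_i,a_1)>-C\log(1-\theta_1/C)\quad(i\ge2),\qquad\frac1{\theta_1}+\frac1M<1.\tag{12}$$
When the vector of scores is outside $\Omega$, the rule follows $\mathrm{IDG}(M)$. When it is in $\Omega$, the rule makes a *tick* with probability $\min\{1/2,\ C/(t+1)\}$ and otherwise plays arm 1. A tick plays the first arm $i\ge2$ that minimises $N_i/n_i$.

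Both rules have bounded cost, and both play the leader with probability at least $1/2$.

Fix an instance and a number $\lambda\in(0,\mu^*)$ larger than every suboptimal mean. A round is *low* if all scores are at most $\lambda$. Let $\sigma$ be the least integer such that, for all $n\ge\sigma$, the optimal arms have $m_{i,n}>\lambda$ and the others have $m_{i,n}\le\lambda$. By (3), $\sigma$ has an exponential tail. In a low round, every optimal arm has been played fewer than $\sigma$ times.

**Lemma 6.1.** *For $\mathrm{IDG}(1)$ and for every box rule, the expected number of low rounds is finite.*

*Proof.* Regard $\mathrm{IDG}(1)$ as the case $\Omega=\emptyset$, $M=1$. Fix an optimal arm $j$. Call a round *slow* if it is low and arm $j$ is played with probability less than $1/(2K)$. Let $\Lambda$ be the sum of $1/(t+1)$ over the slow rounds. Write $\Lambda=\Lambda_{\rm in}+\Lambda_{\rm out}$, according to whether the scores lie in $\Omega$.

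*Step 1: it suffices that $\mathbb Ee^{\theta\Lambda}<\infty$ for some $\theta>1$.* Let $G$ count the rounds that are not slow and that occur no later than some low round. A *hit* is a play of the leader in a round that is not low, or a play of $j$ in a low round.

Every round that is not slow gives a hit with conditional probability at least $1/(2K)$. Up to and including any low round, each arm receives at most $\sigma$ hits. Hence
$$\mathbb P(G\ge r)\le\mathbb P\Big(K\sigma\ge\frac r{4K}\Big)+\mathbb P\Big(\mathrm{Bin}\Big(r,\frac1{2K}\Big)\le\frac r{4K}\Big),$$
so $G$ has all moments.

The $r$-th slow round has $t+1\le G+r$. Summing reciprocals shows that there are at most $(G+1)e^\Lambda$ slow rounds. The number of low rounds is therefore at most $G+(G+1)e^\Lambda$, and Hölder's inequality completes the reduction.

*Step 2: a supermartingale.* Condition on the stacks. Suppose that, in each round of a predictable set, some event has conditional probability at least $1/((t+1)v)$, where $v$ is predictable and $0<\theta v<1$. Start a process at $1$. In each such round multiply it by $e^{\theta/(t+1)}$, and also by $1-\theta v$ if the event occurs. The expected multiplier is at most $e^{\theta/(t+1)}(1-\theta/(t+1))\le1$. So the process is a nonnegative supermartingale.

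*Step 3: outside the box.* The ratio $H^2(m,\lambda)/H^2(m,\mu^*)$ is continuous and less than $1$ for $m\in[0,\lambda]$. So there are $\theta_0>1>\alpha>0$ such that $\theta_0H^2(m,\lambda)\le\alpha H^2(m,\mu^*)$ on this interval. It follows that
$$1-\theta_0H^2(m,\lambda)\ge\big(1-H^2(m,\mu^*)\big)^\alpha\qquad(0\le m\le\lambda).$$
In a slow round outside $\Omega$ we have $m_j\le m_\ell\le\lambda$. Arm $j$ is therefore played with probability at least $M/\big((t+1)H^2(m_j,\lambda)\big)$. Apply Step 2 to this event, with $v=H^2(m_j,\lambda)/M$ and $\theta=M\theta_0$. This gives
$$\mathbb E\big[e^{M\theta_0\Lambda_{\rm out}}\mid\text{stacks}\big]\le P_\sigma^\alpha,\qquad P_n=\prod_{k<n}\big(1-H^2(m_{j,k},\mu^*)\big)^{-1}.$$

We bound $P_n$ by the argument of [20] and [13, Lemma 4]. Let $\mathcal L_n$ be the likelihood ratio, on the first $n$ entries of stack $j$, of the successive predictions $m_{j,k}$ against the true mean $\mu^*$. If these entries contain $S$ successes, then
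$$\mathcal L_n=\frac1{(n+1)\binom nS(\mu^*)^S(1-\mu^*)^{n-S}}\ge\frac1{n+1}.$$
The conditional mean of $\sqrt{\mathcal L_{n+1}/\mathcal L_n}$ is $1-H^2(m_{j,n},\mu^*)$. Thus $P_n\sqrt{\mathcal L_n}$ is a martingale of mean $1$, and $\mathbb EP_n\le\sqrt{n+1}$. By Hölder's inequality,
$$\mathbb EP_\sigma^\alpha\le\sum_n(n+1)^{\alpha/2}\,\mathbb P(\sigma=n)^{1-\alpha}<\infty.$$
This proves the lemma for $\mathrm{IDG}(1)$.

*Step 4: inside the box.* A slow round with scores in $\Omega$ is possible only if $j\ne1$ and $a_1<\lambda<\mu_j$, so assume this. Let $\sigma'$ be the last $n$ with $m_{j,n}<b_j$, or $0$ if there is none. By (3),
$$\mathbb P(\sigma'\ge n)=O\big(e^{-n\,\mathrm{kl}(b_j,a_1)}\big).$$
Every tick plays an arm $i$ with $N_i\le n_iN_j/n_j\le n_i\sigma'/n_j$. So there are at most $C\sigma'/n_j+K$ ticks.

Apply Step 2 to the ticks in the slow rounds with scores in $\Omega$ and $t+1\ge2C$, taking $v=1/C$ and $\theta=\theta_1$. The earlier rounds contribute a bounded amount to $\Lambda_{\rm in}$, so
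$$\mathbb E\big[e^{\theta_1\Lambda_{\rm in}}\mid\text{stacks}\big]=O\big((1-\theta_1/C)^{-C\sigma'/n_j}\big).$$
The right side is integrable by (12). Together with Step 3 and Hölder's inequality, this gives $\mathbb Ee^{\theta\Lambda}<\infty$ for $1/\theta=1/\theta_1+1/M<1$. □

### 6.2. The regret bounds

**Theorem 6.2.** *At every instance, $\mathrm{IDG}(1)$ satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{d(\mu_i,\mu^*)}.$$
*In particular, the constant $4$ in Theorem 5.1 is best possible.*

*Proof.* Let $i$ be suboptimal, and take $\delta>0$ with $\mu_i+\delta<\lambda$. By Lemma 6.1 and (3), the expected number of plays of $i$ made in low rounds, or with $m_i>\mu_i+\delta$, is finite. In every other round, $i$ is not the leader and is played with probability at most $1/\big((t+1)d(\mu_i+\delta,\lambda)\big)$.

Sum over $t$, and let $\delta\downarrow0$ and $\lambda\uparrow\mu^*$. The last assertion holds because $\mathrm{kl}(q,p)/d(q,p)\to4$ as $q\to p$. □

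**Theorem 6.3.** *Let $\mu^0$ have a unique best arm and let $\varepsilon>0$. There is a policy of bounded cost, with regret $O(\log T)$ at every instance, such that*
$$\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le A(\mu)+\varepsilon$$
*for all $\mu$ in a neighbourhood of $\mu^0$.*

*Proof.* Let arm 1 be best. Scale up a minimiser of (1) slightly and perturb it. This gives rational weights $n_i$ that satisfy all the constraints strictly, with $\sum\Delta_i(\mu^0)n_i<A(\mu^0)+\varepsilon$. Condition (12) then holds for a small enough box around $\mu^0$, for $\theta_1$ close to $1$, and for large $M$. Use this box rule.

At an arbitrary instance, split the plays of a suboptimal arm as in the proof of Theorem 6.2. Apart from plays of finite expected number, the arm is played with probability $O(1/(t+1))$, whether or not the scores lie in $\Omega$. So the regret is $O(\log T)$.

Now let $\mu\in\Omega$. In a round with scores outside $\Omega$, some arm has its score outside its own interval, and that arm is played with probability at least $1/(2K(t+1))$. By (3), such plays have finite expected number. Hence the sum of $1/(t+1)$ over these rounds has finite expectation. By the previous paragraph, so does the number $N_{\rm out}$ of explorations made in them.

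The expected number of ticks by level $T$ is at most $C(1+\log T)$. Just before the last tick that plays $i$, we have $N_i\le(n_i/C)\sum_{j\ge2}N_j$. Therefore
$$N_i(T)\le\frac{n_i}C\sum_{j\ge2}N_j(T)+1+N_{\rm out},$$
and so $\mathbb EN_i(T)\le n_i\log T+O(1)$. Finally, $A$ is lower semicontinuous, so $\sum\Delta_i(\mu)n_i\le A(\mu)+\varepsilon$ near $\mu^0$. □

## 7. Doubly logarithmic cost attains the Lai–Robbins bound

The rule of this section is a truncated likelihood-ratio test of the kind used in DMED [12]. At level $t$, let $J$ be the least integer $J\ge0$ with $2^{2^J}\ge t+2$. Put $\Gamma_t=4^J$, so that $\Gamma_t=\Theta(\log^2(t+2))$. An arm $i$ is a *candidate* if it is the leader, or if
$$N_i\le\Gamma_t\quad\text{and}\quad\Big(\frac{m_i}{m_\ell}\Big)^{S_i+1}\Big(\frac{1-m_i}{1-m_\ell}\Big)^{F_i+1}\le t+1.\tag{13}$$
The rule plays the least-played candidate, with ties broken by number. The second condition in (13) says that $(N_i+2)\,\mathrm{kl}(m_i,m_\ell)\le\log(t+1)$.

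**Theorem 7.1.** *This deterministic rule has cost $O(K\log\log T)$, and $R_T(\mu)/\log T\to\mathrm{LR}(\mu)$ at every instance.*

*Proof.* Repeated squaring finds $J$ and $\Gamma_t$ in $O(J+1)$ steps. The powers in (13) are needed only for exponents at most $\Gamma_t+1$. The binary digits of such an exponent are found by $O(J+1)$ comparisons and subtractions, and the power by repeated squaring. This gives the bound on the cost.

Take $\lambda$ and $\sigma$ as in Section 6, and fix an optimal arm $j$. If $j$ is a candidate in a low round, the arm played has been played fewer than $\sigma$ times. There are at most $K\sigma$ such rounds.

Choose $\theta>1$ with $\mathrm{kl}(m,\mu^*)\ge\theta\,\mathrm{kl}(m,\lambda)$ for all $m\in[0,\lambda]$. If the round at level $t$ is low and $j$ is not a candidate, then either $\sigma>\Gamma_t$, or some $n\le\Gamma_t$ satisfies
$$m_{j,n}\le\lambda,\qquad(n+2)\,\mathrm{kl}(m_{j,n},\mu^*)>\theta\log(t+1).$$
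By (3), this has probability at most $\mathbb P(\sigma>\Gamma_t)+O(\Gamma_t(t+1)^{-\theta})$, which is summable in $t$. So the expected number of low rounds is finite.

Let $i$ be suboptimal, with $\mu_i+\delta<\lambda$. In a round that is not low and has $m_i\le\mu_i+\delta$, arm $i$ can be played only if $(N_i+2)\,\mathrm{kl}(\mu_i+\delta,\lambda)\le\log T$. Hence
$$\mathbb EN_i(T)\le\frac{\log T}{\mathrm{kl}(\mu_i+\delta,\lambda)}+O(1).$$
Let $\delta\downarrow0$ and $\lambda\uparrow\mu^*$. The matching lower bound is that of [16]. □

**Corollary 7.2.** *For fixed $K$, some counts-based policy of cost $O(\log\log T)$ attains the Lai–Robbins bound at every instance. Every counts-based policy that does so has cost greater than $c_K\log\log T$ for infinitely many $T$, and is not algebraic.*

*Proof.* The first statement is Theorem 7.1. A policy that attains the bound everywhere is consistent, so by Theorem 4.1 it is not cheap. □

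## 8. Questions

(1) *The whole frontier.* Theorems 4.1 and 5.1 both constrain the function $(p,q)\mapsto\limsup R_T(p,q)/\log T$ of a cheap consistent policy. Which functions can be attained?

(2) *More arms.* The plays of a third arm can serve as a clock for the second. What replaces the factor $4$ when $K\ge3$ and all the gaps tend to zero?

(3) *A known horizon.* Does Theorem 4.1 hold for a fixed semialgebraic formula in the counts and the horizon? The proof above compares two horizons of one policy and does not apply.
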